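\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bV}{\mathbf V}
\newcommand{\bC}{\mathbf C}
\newcommand{\bB}{\mathbf B}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\capa}{cap}

\begin{document}

\title[Continuum limit of Cholesky factors of BEM matrices]{The continuum limit of Cholesky factors of BEM matrices in cluster order: the simple-layer operator in 3D}
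\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\bV$ be the Galerkin matrix of the simple-layer operator for piecewise constants on a quasiuniform mesh of $N$ triangles on a connected polyhedral surface in $\R^3$. If the unknowns are numbered along a cluster tree, the Cholesky factor $\bC$ of $\bV$ is known to be well approximated by $\cH$-matrices. We ask which operator $\bC$ discretizes. For a class of numberings that includes geometric clustering and uniform refinement trees, we prove $\|\bC\|_\infty\lesssim N^{-\beta}\|\bC\|_2$ with a non-explicit $\beta>0$. Hence the factors tend strongly to zero on $L^2$. For uniform refinement and standard block partitions, blockwise polynomial expansions of $\bC$ need a degree that grows like a power of $N$ to reach the relative error $1/2$. If the numberings also follow one fixed ordering of the surface, an explicit rescaling of the columns converges in norm to a triangular factor of the simple-layer operator. The variable of this factor is the capacity of the eliminated part of the surface, which we show to be a singular function of its area.
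\end{abstract}

\maketitle

\section{Introduction}

The dense matrices of the boundary element method (BEM) can be compressed in two ways. Multipole expansions \cite{GR97} and panel clustering \cite{HN89} expand a known kernel in functions chosen in advance. Algebraic methods such as cross approximation \cite{Beb00} extract low-rank factors from the entries. Both lead to $\cH$-matrices \cite{Hac99}, whose arithmetic also provides approximate inverses and Cholesky factors \cite{Beb05}.

Faustmann, Melenk, and Praetorius \cite{FMP16} proved that such approximants exist for the Galerkin matrix $\bV$ of the simple-layer operator $V$. In particular, if the unknowns are numbered along a cluster tree, then on a surface in $\R^3$ the Cholesky factor $\bC$ can be approximated with an error that decays like $\exp(-br^{1/4})$ in the block rank $r$. Their argument passes through Schur complements, as do those of \cite{Beb07,GKL09} for finite elements. The hypersingular operator is treated in \cite{FMP17}. For differential operators, the rank estimates going back to \cite{BH03} have since been sharpened \cite{Ma23,HMP26}.

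These results bound ranks, but they do not say what $\bC$ is. The matrices $\bV$ and $\bV^{-1}$ discretize $V$ and $V^{-1}$. \emph{Which operator does $\bC$ discretize?} To our knowledge this has not been asked for the numberings that $\cH$-matrices use. One might expect a triangular integral operator on $L^2(\Gamma)$ whose kernel is tame in the far field, since this would explain the low ranks.

We show that this expectation is wrong for quasiuniform meshes of a polyhedral surface, numbered by geometric clustering or by a uniform refinement tree. Every absolute row sum of $\bC$ is smaller than $\|\bC\|_2$ by a power of $N$ (Theorem~\ref{th:rows}). As a consequence, the two kinds of compression part ways on $\bC$: under uniform refinement, adaptive bases of polylogarithmic rank suffice, whereas polynomial bases need algebraically growing degree (Corollary~\ref{cor:approx}). If the numberings follow one fixed ordering of the surface, a limit does exist, but over a measure that is singular with respect to area (Theorem~\ref{th:limit}). The cluster tree is responsible for the decay, which does not occur for a numbering along a circular front (Proposition~\ref{prop:front}).

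Continuous triangular factorizations have a long history. Krein \cite{Kre55} expressed the solution of an integral equation on an interval through the solutions with right-hand side $1$ on growing subintervals. Our limit operator is a version of his construction on a surface. Copson \cite{Cop47} factored $V$ on a disc by Abel transforms, and Hedenmalm and Nieminen \cite{HeN14} factored Green's operator along smoothly growing domains by Hadamard's formula. In these works the eliminated set has a smooth front, while a cluster tree creates corners at all scales. Larson \cite{Lar85} showed abstractly that triangular factorizations along a continuous chain of subspaces can fail to exist. Orderings of a different kind, by pivoting or from coarse to fine, are studied in \cite{TT15,SSO21}.

We borrow several ideas. From \cite{FMP16} we take the interpretation of elimination as a screen problem and the discrete Caccioppoli argument. A fixed loss in the Cauchy--Schwarz inequality on each scale is a known way to bound the dimension of harmonic measure \cite{Bou87,Bat96}. Iterating an estimate obtained by compactness goes back, in the form used here, to \cite{AL87}. The identification of the limit uses the boundary Harnack principle for slit domains in the form of \cite{DS20}.

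Section~\ref{sec:main} states the results. Section~\ref{sec:local} contains the main work, a decay estimate on a single cluster. It is turned into matrix estimates in Section~\ref{sec:matrix}, and the limit is identified in Section~\ref{sec:limit}. Section~\ref{sec:ext} treats the circular front and lists what remains open.

\section{Main Result}\label{sec:main}

Let $\Omega\subset\R^3$ be a bounded Lipschitz polyhedron with connected boundary $\Gamma$, and let
\[
V\phi(x)=\frac1{4\pi}\int_\Gamma\frac{\phi(y)}{|x-y|}\,ds_y .
\]
A mesh is a regular triangulation of $\Gamma$ by closed triangles $T_1,\dots,T_N$, each contained in a face. We set $h=\max_j\diam T_j$ and assume $h^2\le\gamma|T_j|$ for all $j$, so that $N\simeq h^{-2}$. Let $x_j$ be the barycenter and $\chi_j$ the characteristic function of $T_j$. For $\tau\subset\mathcal I=\{1,\dots,N\}$, put $\Gamma_\tau=\bigcup_{j\in\tau}T_j$.

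The Galerkin matrix $\bV_{ij}=\langle V\chi_j,\chi_i\rangle$ has the Cholesky decomposition $\bV=\bC\bC^T$. We write $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|_\infty$ and $\|\cdot\|_1$ for the maximal absolute row and column sums. We have
\begin{equation}\label{eq:entries}
\bV_{ij}\simeq\frac{h^4}{h+|x_i-x_j|},\qquad\text{and hence}\qquad \|\bV\|_\infty\simeq\|\bV\|_2\simeq h^2,\quad\|\bC\|_2\simeq h .
\end{equation}
Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $\Omega$, $\gamma$, and the number $\Lambda$ in the next definition.

\begin{definition}[regular numbering]\label{def:regular}
Let $\ell_m=2^{-m}\diam\Gamma$. The numbering of the mesh is \emph{$\Lambda$-regular} if there are partitions $\cQ_0,\dots,\cQ_M$ of $\mathcal I$ into intervals, called \emph{clusters}, such that each partition refines the previous one, $\ell_M\le\Lambda h$, and for every $m$:
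\begin{itemize}
\item[(R1)] $\diam\Gamma_\tau\le\ell_m$ for all $\tau\in\cQ_m$;
\item[(R2)] every ball of radius $\ell_m$ meets at most $\Lambda$ of the sets $\Gamma_\tau$, $\tau\in\cQ_m$;
\item[(R3)] the convex hulls of the sets $\{x_j:j\in\tau\}$, $\tau\in\cQ_m$, are pairwise disjoint.
\end{itemize}
\end{definition}

Note that (R1) implies $h\le\ell_M$.

\begin{remark}\label{rem:examples}
The following numberings are regular, with $\Lambda$ independent of $h$.

(a) \emph{Refinement trees.} Refine an initial mesh uniformly, and number the four children of each triangle consecutively in any order. For $\cQ_m$, take the coarsest mesh of the hierarchy whose width is at most $\ell_m$.

(b) \emph{Geometric clustering} of an arbitrary mesh. Starting from an axis-parallel box that contains $\Gamma$, bisect the longest side and assign the elements to the half-open halves by their barycenters. The boxes may be shrunk to minimal ones after each step. Stop at clusters of at most $n_{\rm leaf}$ elements. Order the sons, and the elements of each leaf, arbitrarily.

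To verify the definition in case (b), let $h\le\ell_0/4$ and let $M$ be the last level with $\ell_M\ge4h$. Let $\cQ_m$ consist of the maximal clusters whose box has sides at most $\ell_m/4$, together with the singletons from all leaves not contained in such a cluster. Then (R1) and (R3) hold. The cuts that produce $\cQ_m$ bisect only sides longer than $\ell_m/4$. They therefore divide $\R^3$ into boxes all of whose sides exceed $\ell_m/8$, which gives (R2).
\end{remark}

\subsection{Row sums and approximation of $\bC$}

\begin{theorem}\label{th:rows}
There is $\beta>0$, depending only on $\Omega$, $\gamma$, and $\Lambda$, such that for every $\Lambda$-regular numbering
\[
N^{-1/4}\lesssim\frac{\|\bC\|_\infty}{\|\bC\|_2}\lesssim N^{-\beta}.
\]
\end{theorem}

\begin{remark}
Let $\Pi_h$ be the $L^2(\Gamma)$-projection onto piecewise constants. The operator $\widetilde C_h$ on $L^2(\Gamma)$ that corresponds to $\bC$ has the kernel $\bC_{ij}|T_i|^{-1}|T_j|^{-1/2}$ on $T_i\times T_j$. It satisfies $\widetilde C_h\widetilde C_h^*=\Pi_hV\Pi_h\to V$ in norm. Theorem~\ref{th:rows} gives $\|\widetilde C_h\|_{L^\infty\to L^\infty}\lesssim N^{-\beta}$. Thus $\widetilde C_h\to0$ strongly on $L^2(\Gamma)$, although $\|\widetilde C_h\|\to\|V\|^{1/2}$.
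\end{remark}

\begin{corollary}\label{cor:approx}
Let the numbering be $\Lambda$-regular, and let $\bB\in\R^{N\times N}$.
\begin{enumerate}
\item[(i)] We have $\|\bC-\bB\|_2\ge\|\bC\|_2-CN^{-\beta}\|\bB\|_1$ with $C\lesssim1$. In particular, $\|\bC\|_1\gtrsim N^\beta\|\bC\|_2$.
\item[(ii)] Let $\mathcal I\times\mathcal I$ be partitioned into blocks $\tau\times\sigma$ with $|\tau|\le K|\sigma|$, such that each column meets at most $K\log N$ blocks. Suppose that the rows of each block $\bB|_{\tau\times\sigma}$ lie in a subspace of $\R^\sigma$ on which $\|\mathbf z\|_\infty^2\le L|\sigma|^{-1}\|\mathbf z\|_2^2$. If $\|\bC-\bB\|_2\le\frac12\|\bC\|_2$, then $L\gtrsim N^{2\beta}/\log^2N$.
\item[(iii)] In the setting of Remark~\ref{rem:examples}(a), take a partition as in (ii). Suppose that for each block with $|\sigma|>K$, the set $\Gamma_\sigma$ is a triangle of the hierarchy and the rows of $\bB|_{\tau\times\sigma}$ are element means of polynomials of degree less than $p$, where $p\ge1$. If $\|\bC-\bB\|_2\le\frac12\|\bC\|_2$, then $p\gtrsim N^{\beta/2}/\sqrt{\log N}$.
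\end{enumerate}
The constants in (ii) and (iii) also depend on $K$.
\end{corollary}

By contrast, \cite[Theorem~2.11]{FMP16} shows that on the usual admissible partitions, block rank $O(\log^4N)$ gives the relative error $N^{-s}$ for any fixed $s$. The low ranks of $\bC$ are therefore not due to smoothness in the column variable.

\subsection{The continuum limit}

To speak of a limit, the numberings of different meshes must be related.

\begin{definition}[ordering, screen]\label{def:ordering}
A \emph{piece} is a nonempty finite union of closed triangles in $\Gamma$. An \emph{ordering} of $\Gamma$ is a sequence $\mathcal P_0,\mathcal P_1,\dots$ of finite, linearly ordered partitions of $\Gamma$ into pieces that overlap only in null sets. We require that $\mathcal P_{m+1}$ arises by splitting each piece of $\mathcal P_m$ into consecutive pieces, and that the maximal diameter tends to zero. A \emph{screen} is the union of an initial segment of some $\mathcal P_m$.

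A sequence of numbered meshes with $h\to0$ \emph{follows} the ordering if, for each screen $F$, there are indices $j(h)$ and a finite union $Z$ of line segments such that $T_1\cup\dots\cup T_{j(h)}$ and $F$ coincide outside an $o(1)$-neighborhood of $Z$.
\end{definition}

The meshes of Remark~\ref{rem:examples}(a) follow the ordering given by their tree. In Remark~\ref{rem:examples}(b), fix the root box and the order of the sons, and do not shrink the boxes. Then any sequence of meshes with $h\to0$, nested or not, follows the ordering given by the boxes.

For a screen $F$, let $\omega_F$ be its equilibrium charge, which is supported in $F$ and satisfies $V\omega_F=1$ on $F$. Let $\capa F=\langle V\omega_F,\omega_F\rangle$ be its capacity. We equip $H^{-1/2}(\Gamma)$ with the scalar product $\langle V\cdot,\cdot\rangle$.

On the discrete side, put
\[
\mathbf y=\bC^{-1}(|T_1|,\dots,|T_N|)^T,\qquad s_j=\mathbf y_1^2+\dots+\mathbf y_j^2 .
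\]
The number $s_j\le\capa\Gamma$ is the Galerkin capacity of the first $j$ elements. We divide column $j$ of $\bC$ by $\mathbf y_j$ and give it the width $\mathbf y_j^2$. That is, we let $C_h:L^2(0,\capa\Gamma)\to L^2(\Gamma)$ be the integral operator with the kernel
\[
\frac{\bC_{ij}}{|T_i|\,\mathbf y_j}\quad\text{on }T_i\times(s_{j-1},s_j),\qquad 0\quad\text{on }\Gamma\times(s_N,\capa\Gamma).
\]
Columns with $\mathbf y_j=0$ do not appear.

\begin{theorem}\label{th:limit}
Fix an ordering of $\Gamma$.
\begin{enumerate}
\item[(i)] There is a unique unitary operator $J:L^2(0,\capa\Gamma)\to H^{-1/2}(\Gamma)$ with $J1_{(0,\capa F)}=\omega_F$ for all screens $F$. The operator $C_0=VJ:L^2(0,\capa\Gamma)\to L^2(\Gamma)$ satisfies $C_0C_0^*=V$. It is triangular: if $g=0$ on $(0,\capa F)$, then $C_0g=0$ on $F$.
\item[(ii)] If a sequence of meshes with fixed $\gamma$ follows the ordering, then $C_h\to C_0$ in the operator norm.
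\item[(iii)] The map $|F|\mapsto\capa F$ extends to a continuous, strictly increasing function $\kappa$ on $[0,|\Gamma|]$. If the numberings in (ii) are $\Lambda$-regular with fixed $\Lambda$, then the measure $d\kappa$ is carried by a set of Hausdorff dimension less than $1$. In particular, $\kappa'=0$ almost everywhere.
\end{enumerate}
\end{theorem}

Thus the columns of the limit are the derivatives of the equilibrium potential $V\omega_F$ with respect to the capacity of the growing screen.

\section{Local decay of the Gram--Schmidt coefficients}\label{sec:local}

Let $\mathcal E$ be the space of distributions on $\R^3$ with finite Newtonian energy. We write $Uf$ for the Newtonian potential of $f\in\mathcal E$, and $(f,g)_V=\int_{\R^3}\nabla Uf\cdot\nabla Ug$. The space $H^{-1/2}(\Gamma)$ consists of the elements of $\mathcal E$ that are supported in $\Gamma$.

Let $e_1,\dots,e_N$ arise from $\chi_1,\dots,\chi_N$ by Gram--Schmidt orthonormalization in $\mathcal E$. Then
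\begin{equation}\label{eq:GS}
\bC_{ij}=(\chi_i,e_j)_V .
\end{equation}
Let $P_j$ be the orthogonal projection onto the span of $\chi_1,\dots,\chi_j$, with $P_0=0$. For $f\in\mathcal E$ and an interval $\tau\subset\mathcal I$, put $\tau^-=\min\tau-1$, $\tau^+=\max\tau$, and
\[
u_j=U(f-P_jf),\qquad \mu(\tau)=\sum_{j\in\tau}(f,e_j)_V^2=\|(P_{\tau^+}-P_{\tau^-})f\|_V^2 .
\]
For a ball $B$ of radius $r$, we use the norm
\[
[u]_B=\|\nabla u\|_{L^2(B)}+r^{-1}\|u\|_{L^2(B)} .
\]
Sobolev's inequality gives $[Ug]_B\lesssim\|g\|_V$ for every ball.

Throughout this section the numbering is $\Lambda$-regular. For $\tau\in\cQ_m$, choose a point $x_\tau\in\Gamma_\tau$ and set
\[
B_\tau=B(x_\tau,4\ell_m),\qquad A(\tau)=\big(\mu(\tau)|\Gamma_\tau|\big)^{1/2},\qquad E(\tau)=\ell_m[u_{\tau^-}]_{B_\tau}.
\]
Let $\cD_n(\tau)$ be the set of clusters of $\cQ_{m+n}$ contained in $\tau$. We call $\tau$ \emph{free} if $B_\tau\cap\supp f=\emptyset$. Descendants of free clusters are free. The aim of this section is the following estimate.

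\begin{proposition}\label{prop:decay}
There is $\alpha\in(0,1/2]$, depending only on $\Omega$, $\gamma$, and $\Lambda$, such that for all $f\in\mathcal E$, all free $\tau\in\cQ_m$, and $0\le n\le M-m$,
\[
\sum_{q\in\cD_n(\tau)}A(q)\lesssim2^{-\alpha n}E(\tau).
\]
\end{proposition}

The proof is given at the end of the section. Its idea is as follows. By the Cauchy--Schwarz inequality, the left-hand side does not increase with $n$, and it stays constant only if $\mu$ is proportional to area. Near a straight edge of the eliminated set, $u_j$ vanishes like $r^{1/2}$, which is compatible with proportionality. Near a reentrant corner it vanishes faster, which is not. Lemma~\ref{lem:corner} finds such a corner in every cluster for which $A(\tau)$ is comparable to $E(\tau)$. Lemma~\ref{lem:E} takes care of the other clusters.

\subsection{The spaces $\cH_{h,0}(B,\rho)$ and their limits}

For a ball $B$ and $\rho\subset\mathcal I$, let $\cH_{h,0}(B,\rho)$ be the space of all $u\in H^1(B)$ such that
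\begin{itemize}
\item $-\Delta u=\phi$ in $B$ for some $\phi\in\operatorname{span}\{\chi_j:j\in\rho\}$, and
\item $\int_{T_j}u=0$ for all $j\in\rho$ with $T_j\subset B$.
\end{itemize}
These are the spaces of \cite[Section~3.2]{FMP16}. If $B$ does not meet $\supp f$, then $u_j\in\cH_{h,0}(B,\{1,\dots,j\})$.

We often rescale by $u\mapsto r^{1/2}u(x+r\,\cdot)$, transforming $\Gamma$ and the mesh accordingly. This leaves $\mu$ and $[u]_B$ unchanged, while $A$ and $E$ scale like lengths.

\begin{lemma}\label{lem:cacc}
Let $\eta\in C_0^\infty(B)$ with $\dist(\supp\eta,\partial B)\ge2h$.
\begin{enumerate}
\item[(i)] For $u\in\cH_{h,0}(B,\rho)$,
\[
\Big|\int_B\nabla u\cdot\nabla(\eta u)\Big|\lesssim h\|\nabla\eta\|_\infty\|\nabla u\|_{L^2(B)}^2 .
\]
\item[(ii)] If $q\subset\mathcal I$ is an interval and $\eta=1$ on $\Gamma_q$, then
\[
\mu(q)^{1/2}\lesssim\|\nabla(\eta u_{q^-})\|_{L^2(B)}+h\|\nabla\eta\|_\infty\|\nabla u_{q^-}\|_{L^2(B)} .
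\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_j=B(x_j,h)$. Suppose that $-\Delta v=\psi$ in $B_j$ with a piecewise constant density $\psi$, and that $u$ has mean zero on $T_j$. Then
\begin{equation}\label{eq:element}
\|\psi\|_{L^2(T_j)}\lesssim h^{-1/2}\|\nabla v\|_{L^2(B_j)},\qquad \|u\|_{L^2(T_j)}\lesssim h^{1/2}\|\nabla u\|_{L^2(B_j)} .
\end{equation}
The first estimate follows by testing with a bump function supported in a ball $B(x_j,ch)$ that meets $\Gamma$ only in $T_j$. The second combines the trace and Poincar\'e inequalities. Since $\psi$ is constant on $T_j$, we obtain
\begin{equation}\label{eq:super}
\Big|\int_{T_j}\eta u\psi\Big|=\Big|\int_{T_j}(\eta-\eta(x_j))u\psi\Big|\lesssim h\|\nabla\eta\|_\infty\|\nabla u\|_{L^2(B_j)}\|\nabla v\|_{L^2(B_j)} .
\end{equation}
The balls $B_j$ have bounded overlap, and $B_j\subset B$ whenever $T_j$ meets $\supp\eta$.

For (i), the integral equals $\int_\Gamma\eta u\phi$, and we sum \eqref{eq:super} with $v=u$.

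For (ii), let $u=u_{q^-}$ and $g=(P_{q^+}-P_{q^-})f$. Since $u$ has mean zero on $T_j$ for $j\le q^-$,
\[
\|g\|_V^2=\int_\Gamma ug=\int_{\Gamma_q}ug=\int_\Gamma\eta ug-\sum_{j\le q^-}\int_{T_j}\eta ug .
\]
The first term on the right is at most $\|\nabla(\eta u)\|_{L^2}\|g\|_V$. For the sum, use \eqref{eq:super} with $v=Ug$.
\end{proof}

Part (ii), with a standard cut-off function, and Sobolev's inequality give
\begin{equation}\label{eq:basic}
\mu(\tau)^{1/2}\lesssim[u_{\tau^-}]_{B_\tau},\qquad A(\tau)\lesssim E(\tau),\qquad [u_j-u_{\tau^-}]_{B_\tau}\lesssim\mu(\tau)^{1/2}\quad(j\in\tau).
\end{equation}
We will use part (i) through the identity
\begin{equation}\label{eq:identity}
\|\nabla(\eta u)\|_{L^2}^2=\int\nabla u\cdot\nabla(\eta^2u)+\int u^2|\nabla\eta|^2 .
\end{equation}

We do not use a discrete maximum principle. The next lemma shows that a maximum principle holds in the limit, whatever the sets $\rho$ are.

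\begin{lemma}\label{lem:blowup}
Consider a sequence of rescaled and rigidly moved meshes with widths $h_k\to0$, and a fixed ball $B$. Let $v_k\in\cH_{h_k,0}(B,\rho_k)$ converge weakly to $u$ in $H^1(B)$.
\begin{enumerate}
\item[(i)] For $\eta\in C_0^\infty(B)$, we have $\|\nabla(\eta v_k)\|_{L^2}^2\to\int u^2|\nabla\eta|^2$. In particular, if $B(x,2r)\subset B$, then
\begin{equation}\label{eq:limsup}
\limsup_k\,[v_k]_{B(x,r)}\lesssim r^{1/2}\sup_{B(x,2r)}|u| .
\end{equation}
\item[(ii)] The function $|u|$ is subharmonic in $B$. In particular, it is bounded on compact subsets in terms of $\|u\|_{L^2(B)}$.
\item[(iii)] If planar discs $D_k\subset\Gamma_{\rho_k}$ converge to a disc $D$ with $\overline D\subset B$, then the trace of $u$ vanishes on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:identity}, Lemma~\ref{lem:cacc}(i), and $v_k\to u$ in $L^2(B)$.

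For (ii), Lemma~\ref{lem:cacc}(i) and weak lower semicontinuity give
\begin{equation}\label{eq:sub}
\int\zeta|\nabla u|^2+\int u\nabla u\cdot\nabla\zeta\le0\qquad\text{for }0\le\zeta\in C_0^\infty(B).
\end{equation}
Hence $u^2$ is subharmonic, and $u$ is locally bounded. By mollification, \eqref{eq:sub} then holds for bounded $\zeta\ge0$ in $H^1(B)$ with compact support. Let $w=(u^2+\varepsilon^2)^{1/2}$ and replace $\zeta$ by $\zeta/w$. This yields
\[
\int\nabla w\cdot\nabla\zeta\le-\int\zeta\,\varepsilon^2w^{-3}|\nabla u|^2\le0 .
\]
Letting $\varepsilon\to0$ proves (ii).

For (iii), \eqref{eq:element} gives $\|v_k\|_{L^2(D_k)}\lesssim h_k^{1/2}\|\nabla v_k\|_{L^2(B)}\to0$. Compose $v_k$ with similarities that map $D$ to $D_k$ and tend to the identity, and use the weak continuity of the trace.
\end{proof}

\begin{lemma}\label{lem:barrier}
Let $w\in H^1(B(0,1))$ be subharmonic with $0\le w\le1$.
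\begin{enumerate}
\item[(i)] If the trace of $w$ vanishes on $\{x_3=0\}$, then $w(x)\lesssim|x_3|$ in $B(0,1/2)$.
\item[(ii)] If it vanishes on a planar sector $S$ with vertex $0$ and opening $\vartheta\in[\pi,2\pi)$, then $w(x)\le C(\nu,\vartheta)|x|^\nu$ for all $0<\nu<\nu(\vartheta)$. Here $\nu(\pi)=1/2$, and $\nu(\vartheta)>1/2$ for $\vartheta>\pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), compare $w$ in each half-ball with the harmonic function that equals $1$ on the spherical part of the boundary and $0$ on the flat part.

For (ii), let $\lambda(\vartheta)$ be the first Dirichlet eigenvalue of $-\Delta_{\mathbb S^2}$ on $\mathbb S^2\setminus\overline S$, and define $\nu(\vartheta)>0$ by $\nu(\vartheta)(\nu(\vartheta)+1)=\lambda(\vartheta)$. For $\vartheta=\pi$, the first eigenfunction is the restriction of $\operatorname{Re}\sqrt{x_1+\mathrm ix_3}$, so $\nu(\pi)=1/2$. This eigenvalue is simple, and its eigenfunction does not vanish on a longer arc. Hence $\lambda(\vartheta)>\lambda(\pi)$ for $\vartheta>\pi$.

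For $\nu<\nu(\vartheta)$, solve $-\Delta_{\mathbb S^2}\psi=\nu(\nu+1)\psi$ in $\mathbb S^2\setminus\overline S$ with $\psi=1$ on the arc. Since $\nu(\nu+1)<\lambda(\vartheta)$, the solution exists, is bounded, and satisfies $\psi\ge1$. The function $W=|x|^\nu\psi(x/|x|)$ is harmonic off $\overline S$, and $(w-W)^+\in H^1_0(B(0,1)\setminus\overline S)$. Testing with $(w-W)^+$ gives $w\le W$.
\end{proof}

\subsection{The geometry of a cluster}

For $\tau\in\cQ_m$ and a face $G$ of $\Gamma$, let $K_{\tau,G}$ be the convex hull of the barycenters of those elements of $\tau$ that lie in $G$. Let $\Sigma_\tau$ be the union of the edges of $\Gamma$ and the boundaries of the sets $K_{\tau,G}$, each taken in the plane of $G$.

\begin{lemma}\label{lem:geometry}
Rescale so that $\ell_m=1$, and put $d(x)=\dist(x,\Sigma_\tau)$.
\begin{enumerate}
\item[(i)] For $x\in\Gamma_\tau$ we have $d(x)\le1$. If $d(x)>2h$, then $\Gamma_\tau$ contains the planar disc with center $x$ and radius $d(x)/2$.
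\item[(ii)] For $0<r\le1$, the set $\Sigma_\tau\cap B_\tau$ can be covered by $O(1/r)$ balls of radius $r$.
\item[(iii)] For $2^{-n}\le r\le1$, at most $O(4^nr)$ clusters $q\in\cD_n(\tau)$ satisfy $d(x_q)\le r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in T_j\subset G$ with $j\in\tau$. The set $K_{\tau,G}$ is nonempty and lies within distance $1$ of $x$, so $d(x)\le1$. If $d(x)>2h$, then $|x-x_j|\le h$ shows that the open disc of radius $d(x)$ about $x$ lies in $G\cap K_{\tau,G}$. Every element of $G$ that meets the disc of half this radius has its barycenter in $K_{\tau,G}$. By (R3) it belongs to $\tau$. This proves (i).

The set in (ii) is contained in a bounded number of segments and convex curves of bounded diameter, which proves (ii). Finally, the part of $\Gamma$ in a ball of radius $2r$ can be covered by $O(4^nr^2)$ balls of radius $2^{-n}$. So (iii) follows from (ii) and (R2).
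\end{proof}

\subsection{Two estimates on a single cluster}

The next two proofs argue by contradiction along a sequence of meshes, numberings, sources $f$, and clusters. We suppress the index $k$ of the sequence. All constants in the two statements depend only on $\Omega$, $\gamma$, $\Lambda$, and, where it appears, $\varepsilon$.

\begin{lemma}\label{lem:E}
There are $n_1\in\mathbb N$ and $C_1\ge1$ such that every free $\tau\in\cQ_m$ with $m+n_1\le M$ and $\ell_m\ge C_1h$ satisfies
\[
\sum_{q\in\cD_{n_1}(\tau)}E(q)\le\tfrac14E(\tau)+C_1A(\tau).
\]
\end{lemma}

\begin{proof}
Fix $n\ge4$, and suppose that the assertion with $n_1=n$ fails for $C_1=k$, for every $k\in\mathbb N$. By \eqref{eq:basic}, the left-hand side is at most $C(n)E(\tau)$, so $E(\tau)>0$. Normalize $\ell_m=1$, $x_\tau=0$, and $E(\tau)=1$. Then $h\to0$ and $A(\tau)\to0$. Along a subsequence, $u_{\tau^-}\rightharpoonup u$ in $H^1(B(0,4))$. By Lemma~\ref{lem:blowup}(ii), $|u|\lesssim1$ in $B(0,3)$.

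\textbf{Step 1:} We show that $\mu(\tau)\to0$ along a subsequence. Since $A(\tau)\to0$, we need only consider the case $|\Gamma_\tau|\to0$. By Lemma~\ref{lem:geometry}(i), $\Gamma_\tau$ then lies in an $o(1)$-neighborhood of $\Sigma_\tau$. Pass to a subsequence along which $\Gamma_\tau$ has a Hausdorff limit $Z$. By Lemma~\ref{lem:geometry}(ii), $Z$ has finite length, and hence capacity zero in $\R^3$. For any $\delta>0$ there is thus $\eta\in C_0^\infty(B(0,2))$ with $\eta=1$ near $Z$ and $\|\nabla\eta\|_{L^2}\le\delta$. Lemmas~\ref{lem:cacc}(ii) and~\ref{lem:blowup}(i) give
\[
\limsup\mu(\tau)\lesssim\int u^2|\nabla\eta|^2\lesssim\delta^2 .
\]

\textbf{Step 2:} By Step 1 and \eqref{eq:basic}, the functions $u_{\tau^+}$ and $u_{q^-}$, $q\in\cD_n(\tau)$, all converge weakly to $u$. Pass to a subsequence along which the number of clusters $q$ is constant and the points $x_q$, the distances $d(x_q)$, and the planes of the corresponding faces converge. Denote the limits of $x_q$ and $d(x_q)$ by $\bar x_q$ and $d_q$.

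If $d_q>0$, apply Lemma~\ref{lem:blowup}(iii) to $u_{\tau^+}$. By Lemma~\ref{lem:geometry}(i), it shows that $u$ vanishes on a planar disc of radius $d_q/2$ about $\bar x_q$. Then \eqref{eq:limsup} and Lemma~\ref{lem:barrier}(i) give
\[
\limsup E(q)\lesssim2^{-3n/2}\sup_{B(\bar x_q,10\cdot2^{-n})}|u|\lesssim2^{-3n/2}\min\{1,2^{-n}/d_q\}.
\]
For $d_q=0$ the same bound holds, with the minimum read as $1$. Grouping the clusters by the dyadic size of $d_q$, we see from Lemma~\ref{lem:geometry}(iii) that the minima sum to $O(n2^n)$. Therefore
\[
\tfrac14\le\limsup\sum_qE(q)\le Cn2^{-n/2},
\]
with $C$ independent of $n$. This is false for large $n$.
\end{proof}

\begin{lemma}\label{lem:corner}
For every $\varepsilon>0$ there are $n_2\in\mathbb N$ and $c\in(0,1)$ such that every free $\tau\in\cQ_m$ with $m+n_2\le M$ and $A(\tau)\ge\varepsilon E(\tau)$ satisfies
\[
\sum_{q\in\cD_{n_2}(\tau)}A(q)\le(1-c)A(\tau).
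\]
\end{lemma}

\begin{proof}
Suppose that the assertion fails for $n_2=k$ and $c=1/k$, for every $k\ge2$. Then $A(\tau)>0$, and we normalize $\ell_m=1$ and $E(\tau)=1$. We have $h\le2^{-k}$. The quantities $\mu(\tau)$ and $|\Gamma_\tau|$ are bounded above, and their product is at least $\varepsilon^2$. So both are bounded below.

\textbf{Step 1: $\mu$ is almost proportional to area.} The two unit vectors
\[
\big(\sqrt{\mu(q)/\mu(\tau)}\,\big)_{q\in\cD_k(\tau)},\qquad\big(\sqrt{|\Gamma_q|/|\Gamma_\tau|}\,\big)_{q\in\cD_k(\tau)}
\]
have scalar product greater than $1-1/k$. The vectors of their squared entries are therefore $O(k^{-1/2})$ apart in $\ell^1$. Consequently, there is $c_0>0$ such that
\begin{equation}\label{eq:proportional}
\mu(p)\ge c_0|\Gamma_p|-O(k^{-1/2})\qquad\text{for all }p\in\cD_n(\tau),\ n\le k .
\end{equation}

\textbf{Step 2: limit tiles.} By Lemma~\ref{lem:geometry}(ii), the part of $\Gamma_\tau$ within distance $r$ of $\Sigma_\tau$ has area $O(r)$. By part (i) of that lemma, $\Gamma_\tau$ contains a disc of fixed radius in the interior of some face $G$. After a rigid motion, this is a fixed open disc $D\subset\{x_3=0\}$ with center $0$ and radius at most $1/2$. Then $B(0,3)\subset B_\tau$.

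We use a diagonal argument and Blaschke's selection theorem. We may assume that, for each $n$, the first $n$ generations of descendants of $\tau$ eventually form one fixed ordered tree, and that each set $K_{q,G}$ is either eventually empty or converges to a compact convex set $K_q$. We call $K_q$ a \emph{tile} of depth $n$ if $q\in\cD_n(\tau)$ and $K_q$ has interior points in the plane. Tiles of depth $n$ have diameter at most $2^{-n}$, and $K_p\subset K_q$ if $p\subset q$.

Every compact subset of $\operatorname{int}K_q$ eventually lies in $K_{q,G}$. By (R3), distinct tiles of one depth therefore have disjoint interiors, and
\begin{equation}\label{eq:inside}
\text{every compact subset of }D\cap\operatorname{int}K_q\text{ eventually lies in }\Gamma_q .
\end{equation}
Each point of $D$ is within distance $h$ of a barycenter from $\tau$ in $G$. So the finitely many closed sets $K_q$ of one depth cover $D$. Those without interior are nowhere dense and can be omitted. It follows that, for a tile $K_q$, the set $K_q\cap D$ is covered by the tiles that descend from it at any given larger depth.

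\textbf{Step 3: a corner.} Choose a depth at which no tile contains $D$. The boundary of a tile that meets $D$ contains an arc in $D$, and this arc is covered by finitely many other tiles. By convexity, two tiles $K$ and $K'$ of this depth share an open segment $I\subset D$. Name them so that $K$ precedes $K'$. Near each point of $I$, they fill complementary half-discs.

Now choose a larger depth $n'$ with $2^{-n'}<|I|$. The tiles of depth $n'$ that descend from $K'$ cover $I$, and none of them contains $I$. Since $I$ is connected, some point $v\in I$ lies in two of them.

Let $K_q$ be the last tile of depth $n'$ that contains $v$. Every tile of this depth containing $v$ descends from $K$ or $K'$, so $K_q$ descends from $K'$. The tangent cones at $v$ of the descendants of $K'$ lie in one half-plane and have nonempty, disjoint interiors. As there are at least two of them, the cone of $K_q$ has opening less than $\pi$. Let $S$ be the complementary open sector, whose opening exceeds $\pi$. In a small disc $D'\subset D$ about $v$, the sector $S$ is covered by tiles of depth $n'$ that precede $K_q$.

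\textbf{Step 4: the contradiction.} From now on, constants may depend on the configuration found in Step 3, but not on $n$. Let $n>n'$ be large, and put $r=2^{-n}$. The set $K_q\cap B(v,r)$ has area at least $cr^2$. By (R2), only boundedly many tiles of depth $n$ meet $B(v,r)$. Hence one of them, $K_p$ with $p\subset q$, satisfies $|K_p\cap D|\ge cr^2$. By \eqref{eq:inside} and \eqref{eq:proportional},
\begin{equation}\label{eq:lower}
\liminf_{k}\mu(p)\ge cr^2 .
\end{equation}
Moreover, $\Gamma_p\subset B(v,3r)$ for large $k$.

By \eqref{eq:basic}, the functions $u_{p^-}$ are bounded in $H^1(B(0,3))$, independently of $n$. Let $u$ be the weak limit of a subsequence. By Lemma~\ref{lem:blowup}(ii), $|u|$ is subharmonic and $|u|\le C$ in $B(0,2)$. Every cluster that precedes $q$ also precedes $p$. Thus \eqref{eq:inside} and Lemma~\ref{lem:blowup}(iii) show that $u$ vanishes almost everywhere on $S\cap D'$. By Lemma~\ref{lem:barrier}(ii),
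\[
|u(x)|\le C|x-v|^\nu\quad\text{near }v,\qquad\text{with }\nu>1/2 .
\]
Take $\eta\in C_0^\infty(B(v,4r))$ with $\eta=1$ on $B(v,3r)$ and $|\nabla\eta|\lesssim1/r$. Along the subsequence, Lemmas~\ref{lem:cacc}(ii) and~\ref{lem:blowup}(i) give
\[
\limsup\mu(p)\lesssim\int u^2|\nabla\eta|^2\le Cr^{1+2\nu}.
\]
Since $1+2\nu>2$, this contradicts \eqref{eq:lower} for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:decay}]
Let $A_k$ and $E_k$ be the sums of $A(q)$ and $E(q)$ over $q\in\cD_k(\tau)$. The sequence $A_k$ is nonincreasing, and $A_0\lesssim E_0=E(\tau)$.

Take $n_1$ and $C_1$ from Lemma~\ref{lem:E}. Take $n_2$ and $c$ from Lemma~\ref{lem:corner} with $\varepsilon=1/(16C_1)$, and fix a multiple $n_3\ge n_2$ of $n_1$. Suppose that $m+k+n_3\le M-\log_2C_1$. Then repeated use of Lemma~\ref{lem:E} gives
\[
E_{k+n_3}\le\tfrac14E_k+2C_1A_k .
\]
We also have
\[
A_{k+n_3}\le(1-c)A_k+c\varepsilon E_k .
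\]
Indeed, the corresponding inequality for a single cluster $q\in\cD_k(\tau)$ follows from Lemma~\ref{lem:corner} if $A(q)\ge\varepsilon E(q)$, and from the Cauchy--Schwarz inequality otherwise. With $\lambda=c/(4C_1)$ we obtain
\[
A_{k+n_3}+\lambda E_{k+n_3}\le(1-\tfrac c2)A_k+\tfrac\lambda2E_k\le(1-\tfrac c2)(A_k+\lambda E_k).
\]
Iterate this estimate. For the boundedly many levels that remain, use the monotonicity of $A_k$.
\end{proof}

\section{Proof of the results for $\bC$}\label{sec:matrix}

A row of $\bC$ corresponds to a source $f$ that is concentrated on one element. To bound $E(\tau)$ for such a source, we need a pointwise estimate.

\begin{lemma}\label{lem:pointwise}
For $\varepsilon\in(0,1/2)$, $R\ge h$, and $u\in\cH_{h,0}(B(x_i,R),\rho)$,
\[
\Big|\frac1{|T_i|}\int_{T_i}u\Big|\le C(\varepsilon)\Big(\frac Rh\Big)^\varepsilon R^{-1/2}[u]_{B(x_i,R)} .
\]
\end{lemma}

\begin{proof}
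There is a constant $C_2$ with the following property. For each $\theta\in(0,1/4)$ there is $\delta\in(0,\theta]$ such that
\[
[u]_{B(x_i,\theta r)}\le C_2\theta^{1/2}[u]_{B(x_i,r)}\qquad\text{whenever }h/\delta\le r\le R .
\]
Otherwise, a normalized sequence of counterexamples with $h/r\to0$ would violate \eqref{eq:limsup} and Lemma~\ref{lem:blowup}(ii). Fix $\theta$ with $C_2\le\theta^{-\varepsilon}$, and iterate from $R$ down to a radius $r\in[h,h/\delta)$. This gives $[u]_{B(x_i,r)}\le(r/R)^{1/2-\varepsilon}[u]_{B(x_i,R)}$. By the trace inequality, the mean of $u$ on $T_i$ is at most $C(\varepsilon)h^{-1/2}[u]_{B(x_i,r)}$ in modulus.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rows}]
We have $\bC_{ii}=\|\chi_i-P_{i-1}\chi_i\|_V$, and the function in this norm equals $1$ on $T_i$. So \eqref{eq:element} gives $\bC_{ii}\gtrsim h^{3/2}$. In view of \eqref{eq:entries}, this proves the lower bound, for any numbering.

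For the upper bound, fix $i$ and let $f=\chi_i/|T_i|$. Then $\|f\|_V\lesssim h^{-1/2}$. Call $\tau\in\cQ_m$ \emph{far} if $|x_\tau-x_i|\ge10\ell_m$. Far clusters are free.

\textbf{Step 1: $E(\tau)$ for a far cluster.} Write $\ell=\ell_m$, $u=u_{\tau^-}$, and $B'=B(x_\tau,8\ell)$. Let $\psi\in L^2(B')$ be extended by zero. By Sobolev's inequality, $\|\psi\|_V\lesssim\ell\|\psi\|_{L^2}$. The function $w=U(\psi-P_{\tau^-}\psi)$ belongs to $\cH_{h,0}(B(x_i,\ell),\{1,\dots,\tau^-\})$. Since $P_{\tau^-}$ is self-adjoint, Lemma~\ref{lem:pointwise} gives
\[
\Big|\int u\psi\Big|=\Big|\frac1{|T_i|}\int_{T_i}w\Big|\lesssim(\ell/h)^\varepsilon\ell^{1/2}\|\psi\|_{L^2},\qquad\text{where }\varepsilon:=\alpha/2 .
\]
Hence $\|u\|_{L^2(B')}\lesssim(\ell/h)^\varepsilon\ell^{1/2}$. By \eqref{eq:identity} and Lemma~\ref{lem:cacc}(i) on $B'$,
\[
\|\nabla u\|_{L^2(B_\tau)}^2\lesssim\ell^{-2}\|u\|_{L^2(B')}^2+\frac h\ell\|f\|_V^2\lesssim(\ell/h)^{2\varepsilon}\ell^{-1}.
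\]
Thus $E(\tau)\lesssim(\ell/h)^{\alpha/2}\ell^{1/2}$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:decay} now give
\begin{equation}\label{eq:far}
h\sum_{j\in\tau}|(f,e_j)_V|\lesssim\sum_{q\in\cD_{M-m}(\tau)}A(q)\lesssim h^{\alpha/2}\ell^{(1-\alpha)/2}.
\end{equation}

\textbf{Step 2: summation.} No cluster of $\cQ_0$ is far. A far cluster of $\cQ_m$ without far ancestors lies in the ball of radius $22\ell_m$ about $x_i$. By (R2), there are $O(1)$ such clusters on each level. The indices $j$ that they do not cover satisfy $|x_j-x_i|\le11\ell_M$. There are $O(1)$ of these, and $|(f,e_j)_V|\lesssim h^{-1/2}$ for each. Summing \eqref{eq:far} over the levels, we get
\[
h\sum_{j=1}^N|(f,e_j)_V|\lesssim h^{1/2}+h^{\alpha/2}\sum_m\ell_m^{(1-\alpha)/2}\lesssim h^{\alpha/2}.
\]
By \eqref{eq:GS}, this means $\sum_j|\bC_{ij}|\lesssim h^{1+\alpha/2}$. The theorem follows with $\beta=\alpha/4$.
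\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:approx}]
(i) Let $\mathbf z$ be a unit eigenvector for the largest eigenvalue of $\bV$. By \eqref{eq:entries}, each row of $\bV$ has $\ell^{4/3}$-norm $O(h^{5/2})$. Hence
\[
\|\mathbf z\|_\infty\lesssim h^{1/2}\|\mathbf z\|_4\le h^{1/2}\|\mathbf z\|_\infty^{1/2},\qquad\text{so that}\qquad\|\mathbf z\|_\infty\lesssim N^{-1/2}.
\]
The unit vector $\mathbf w=\bC^T\mathbf z/\|\bC\|_2$ satisfies $\mathbf z^T\bC\mathbf w=\|\bC\|_2$. By Theorem~\ref{th:rows},
\[
\|\mathbf w\|_1\le\|\mathbf z\|_1\|\bC\|_\infty/\|\bC\|_2\lesssim N^{1/2-\beta}.
\]
Therefore $|\mathbf z^T\bB\mathbf w|\le\|\mathbf z\|_\infty\|\bB\|_1\|\mathbf w\|_1\lesssim N^{-\beta}\|\bB\|_1$, which proves the first claim. For the second, take $\bB=\bC$.

(ii) The orthogonal projection of a coordinate vector onto the given subspace has norm at most $(L/|\sigma|)^{1/2}$. Each column of the block thus has Euclidean norm at most $(L/|\sigma|)^{1/2}\|\bB\|_2$, and hence $\ell^1$-norm at most $(KL)^{1/2}\|\bB\|_2$. So $\|\bB\|_1\lesssim L^{1/2}\log N\,\|\bC\|_2$, and we apply (i).

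(iii) It suffices to show that (ii) applies with $L\lesssim p^4$. The choice $L=|\sigma|$ is always possible, so we may assume $|\sigma|\ge Cp^4$ with a large constant $C$. Consider a polynomial of degree less than $p$ whose maximal modulus on $\Gamma_\sigma$ is $1$. By Markov's inequality, it has a fixed sign and modulus at least $1/2$ on the part of $\Gamma_\sigma$ within distance $cp^{-2}\diam\Gamma_\sigma$ of a maximum point. This part contains at least $c|\sigma|p^{-4}$ elements, which gives the required bound.
\end{proof}

\section{The continuum limit: Proof of Theorem~\ref{th:limit}}\label{sec:limit}

\subsection{Facts from potential theory}

Let $F\subset\Gamma$ be a finite union of closed triangles or a closed disc in a face. Let $P_F$ be the orthogonal projection of $\mathcal E$ onto its elements supported in $F$. We use the following classical facts; see \cite{Lan72,AH96}.
\begin{itemize}
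\item[(P1)] The space $L^2(F)$ is dense in $\ran P_F$. Indeed, a potential whose trace vanishes almost everywhere on $F$ vanishes quasi-everywhere on $F$, and is therefore a limit of test functions supported off $F$.
\item[(P2)] If $f\in\mathcal E$ is a nonnegative measure supported off $F$, then $P_Ff$ is a nonnegative measure, and $U(f-P_Ff)$ is the Green potential of $f$ in $\R^3\setminus F$. For smooth $f$ with compact support, this potential is continuous and vanishes on $F$, since all points of $F$ are regular.
\item[(P3)] Capacity is strongly subadditive. Compact sets of finite length have capacity zero, and they carry no nonzero element of $\mathcal E$, even locally.
\end{itemize}
We also need the boundary Harnack principle for slit domains \cite[Corollary~3.4]{DS20}.
\begin{itemize}
\item[(P4)] Let $S\subset\{x_3=0\}$ be closed. Let $v,w\ge0$ be even in $x_3$, harmonic in $B(0,1)\setminus S$, vanishing continuously on $S$, and equal to $1$ at $(0,0,1/2)$. Then $v/w$ is bounded and H\"older continuous on $B(0,1/2)\setminus S$, with constants and exponent independent of $S$, $v$, and $w$.
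\end{itemize}

\begin{lemma}\label{lem:mosco}
Let $F$ be as above, and let $Z$ be a finite union of segments and circles. If $T_1\cup\dots\cup T_{j(h)}$ and $F$ coincide outside an $o(1)$-neighborhood of $Z$ as $h\to0$, then $P_{j(h)}\to P_F$ strongly in $\mathcal E$.
\end{lemma}

\begin{proof}
Weak limits of elements of $\ran P_{j(h)}$ are supported in $F\cup Z$, and hence in $F$ by (P3). Conversely, let $\phi$ be continuous with compact support in the relative interior of $F\setminus Z$. Then $\Pi_h\phi\in\ran P_{j(h)}$ for small $h$, and $\Pi_h\phi\to\phi$. By (P1), such $\phi$ are dense in $\ran P_F$.

These two properties, which constitute convergence in the sense of Mosco, imply that $P_{j(h)}g\rightharpoonup P_Fg$ for every $g$. For orthogonal projections, weak convergence implies strong convergence.
\end{proof}

Fix a smooth radial function $f_0\ge0$ with compact support outside a large ball, such that $Uf_0=1$ in that ball. Choose the ball so large that it contains all $B_\tau$. Then
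\[
\omega_F=P_Ff_0,\qquad \mathbf y_j=(f_0,e_j)_V,\qquad s_j=\|P_jf_0\|_V^2 .
\]
For $Q\in\mathcal P_m$, let $F_Q$ be the union of the pieces of $\mathcal P_m$ before $Q$, and put $\Delta_Q=P_{F_Q\cup Q}-P_{F_Q}$. These projections are mutually orthogonal and sum to $P_\Gamma$. We have $\|\Delta_Qf_0\|_V^2=\capa(F_Q\cup Q)-\capa F_Q$. By strong subadditivity, this increment can only grow if $F_Q$ is replaced by a subset. Telescoping gives, for every family $\mathcal N\subset\mathcal P_m$,
\begin{equation}\label{eq:subadd}
\sum_{Q\in\mathcal N}\|\Delta_Qf_0\|_V^2\le\capa\Big(\bigcup_{Q\in\mathcal N}Q\Big).
\end{equation}
In particular, $\|\Delta_Qf_0\|_V^2\lesssim\diam Q$. Moreover, $\Delta_Qf_0\ne0$. Indeed, $\R^3\setminus F_Q$ is connected because $\Gamma$ is connected and $F_Q\ne\Gamma$, so $U(f_0-P_{F_Q}f_0)>0$ in the interior of $Q$.

It follows that $|F|\mapsto\capa F$ extends to a continuous, strictly increasing function $\kappa$, and that the capacities of the screens are dense in $[0,\capa\Gamma]$.

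\subsection{Completeness of the equilibrium charges}

\begin{lemma}\label{lem:complete}
The charges $\omega_F$, where $F$ runs over the screens, span a dense subspace of $H^{-1/2}(\Gamma)$.
\end{lemma}

\begin{proof}
Let $0\le f\in C_0^\infty(\R^3\setminus\overline\Omega)$ with $f\ne0$. The functions $P_\Gamma f$ span a dense subspace, since a simple-layer potential that vanishes outside $\Omega$ has zero trace and hence zero density. Each $\Delta_Qf_0$ is a difference of two equilibrium charges. It therefore suffices to find numbers $\lambda_Q$ such that
\begin{equation}\label{eq:goal}
\sum_{Q\in\mathcal P_m}\|\Delta_Q(f-\lambda_Qf_0)\|_V^2\to0\qquad(m\to\infty).
\end{equation}

For $Q\in\mathcal P_m$, write $F=F_Q$, $F'=F\cup Q$, $w=U(f-P_Ff)$, and $w_0=U(f_0-P_Ff_0)$. On $\supp f$, the function $w$ is bounded above by $Uf$, and $w_0$ is bounded below by $U(f_0-P_\Gamma f_0)$, which is positive there. The maximum principle gives
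\begin{equation}\label{eq:domination}
0\le w\le C_fw_0\quad\text{in }\R^3,
\end{equation}
with $C_f$ independent of $m$ and $Q$. For $g$ and $g'$ in the span of $f$ and $f_0$, we have
\begin{equation}\label{eq:increment}
(\Delta_Qg,\Delta_Qg')_V=(g-P_Fg,P_{F'}g')_V=\int_QU(g-P_Fg)\,d(P_{F'}g'),
\end{equation}
because the potential vanishes on $F$. Since $P_{F'}f\ge0$, \eqref{eq:domination} and \eqref{eq:increment} imply $\|\Delta_Qf\|_V^2\le C_f(\Delta_Qf_0,\Delta_Qf)_V$. Hence
\begin{equation}\label{eq:compare}
\|\Delta_Qf\|_V\le C_f\|\Delta_Qf_0\|_V .
\end{equation}

Fix a small $\delta>0$, and let $m$ be so large that all pieces have diameter much smaller than $\delta$. For pieces that come within distance $\delta$ of an edge of $\Gamma$, take $\lambda_Q=0$. By \eqref{eq:compare} and \eqref{eq:subadd}, their contribution to \eqref{eq:goal} is at most $C_f^2$ times the capacity of the $2\delta$-neighborhood of the edges. This tends to zero with $\delta$.

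For any other piece $Q$, a ball of radius $c\delta$ about a point of $Q$ meets $\Gamma$ in a planar disc and avoids the supports of $f$ and $f_0$. Apply (P4) in this ball to the even parts of $w$ and $w_0$ with respect to the plane of the disc. On that plane, the even parts agree with $w$ and $w_0$. By \eqref{eq:domination}, their ratio lies in $[0,C_f]$. We obtain $\lambda_Q\in[0,C_f]$ with
\[
|w-\lambda_Qw_0|\le\varepsilon_mw_0\quad\text{on }Q,
\]
where $\varepsilon_m$ does not depend on $Q$, and $\varepsilon_m\to0$ for fixed $\delta$. By \eqref{eq:increment} and \eqref{eq:compare},
\[
\|\Delta_Q(f-\lambda_Qf_0)\|_V^2\le\varepsilon_m\int_Qw_0\,d(P_{F'}f+\lambda_QP_{F'}f_0)\le2C_f\varepsilon_m\|\Delta_Qf_0\|_V^2 .
\]
These terms sum to at most $2C_f\varepsilon_m\capa\Gamma$. Letting $m\to\infty$ and then $\delta\to0$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Conclusion of the proof}

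\begin{proof}[Proof of Theorem~\ref{th:limit}]
(i) For screens $F\subset F'$ we have $(\omega_F,\omega_{F'})_V=\capa F$. The functions $1_{(0,\capa F)}$ have the same scalar products, and they span a dense subspace of $L^2(0,\capa\Gamma)$. So $J$ is a well-defined isometry, and it is onto by Lemma~\ref{lem:complete}.

For $\phi\in L^2(\Gamma)$ we have $\langle C_0g,\phi\rangle=(Jg,\phi)_V$. Hence $C_0^*\phi=J^{-1}\phi$, and $C_0C_0^*=V$. If $g=0$ on $(0,\capa F)$, then $Jg$ lies in the closed span of the differences $\omega_{F'}-\omega_F$ with $F'\supset F$. Their potentials vanish on $F$, which proves triangularity.

(ii) For $\phi\in H^{-1/2}(\Gamma)$, let $R_h\phi$ be the step function that equals $(\phi,e_j)_V/\mathbf y_j$ on $(s_{j-1},s_j)$ and vanishes beyond $s_N$. Bessel's inequality gives $\|R_h\phi\|_{L^2}\le\|\phi\|_V$. By \eqref{eq:GS}, $C_h^*=R_h\Pi_h$.

Let $F$ be a screen, and let $j=j(h)$ be as in Definition~\ref{def:ordering}. By Lemma~\ref{lem:mosco}, $s_j\to\capa F$ and
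\[
\int_0^{s_j}R_h\phi=(\phi,P_jf_0)_V\to(\phi,\omega_F)_V=\int_0^{\capa F}J^{-1}\phi .
\]
Thus $R_h\phi\rightharpoonup J^{-1}\phi$. Since $\|R_h\phi\|_{L^2}\le\|\phi\|_V=\|J^{-1}\phi\|_{L^2}$, the convergence is strong. It is uniform on the unit ball of $L^2(\Gamma)$, which is compact in $H^{-1/2}(\Gamma)$. Together with $\|\phi-\Pi_h\phi\|_V\lesssim h^{1/2}\|\phi\|_{L^2(\Gamma)}$, this gives $C_h^*\to C_0^*$ in norm.

(iii) It remains to prove the dimension bound. Let $\kappa_h$ be the piecewise linear function with $\kappa_h(|T_1|+\dots+|T_j|)=s_j$. These functions are monotone, and $\kappa$ is continuous. Lemma~\ref{lem:mosco} therefore shows that $\kappa_h\to\kappa$ uniformly.

Apply Proposition~\ref{prop:decay} with $f=f_0$ to the clusters of $\cQ_0$. For fixed $m$, the clusters of $\cQ_m$ define a partition of $[0,|\Gamma|]$ into $O(4^m)$ intervals $I$, with $\sum_I(\kappa_h(I)|I|)^{1/2}\lesssim2^{-\alpha m}$. Here $\kappa_h(I)$ denotes the increment over $I$. Let $h\to0$ along a subsequence for which the endpoints converge. We obtain a partition into $O(4^m)$ intervals with
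\[
\sum_I(\kappa(I)|I|)^{1/2}\lesssim2^{-\alpha m}.
\]

Let $G_m$ be the union of those intervals for which $\kappa(I)>2^{\alpha m}|I|$. The last estimate shows that the complement of $G_m$ has $d\kappa$-measure $O(2^{-\alpha m/2})$, and that $|G_m|\lesssim2^{-3\alpha m/2}$. By the Borel--Cantelli lemma, $d\kappa$ is carried by $\limsup_mG_m$. For $0<t<1$, H\"older's inequality gives
\[
\sum_{I\subset G_m}|I|^t\lesssim4^{m(1-t)}2^{-3\alpha mt/2}.
\]
This is summable in $m$ if $t$ is close to $1$. For such $t$, the set $\limsup_mG_m$ has $t$-dimensional Hausdorff measure zero.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Numbering along a circular front}

Theorem~\ref{th:rows} is a property of the numbering, and not of $V$ alone.

\begin{proposition}\label{prop:front}
Let $x_0$ lie in the interior of a face, and number the elements so that $|x_j-x_0|$ is nondecreasing. Then, for every $\varepsilon>0$,
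\[
\|\bC\|_\infty\ge c(\varepsilon,x_0,\Omega,\gamma)\,N^{-\varepsilon}\|\bC\|_2 .
\]
\end{proposition}

\begin{proof}
We may assume that $\varepsilon$ is small and, by the bound $\bC_{ii}\gtrsim h^{3/2}$, that $h$ is small. Choose $R$ such that $\Gamma\cap B(x_0,4R)$ is a planar disc, and let $D_r$ be the closed disc of radius $r$ about $x_0$. Let $f$ be the sum of all $\chi_i$ with $|x_i-x_0|>3R$. As $h\to0$, it tends in $L^2(\Gamma)$ to the characteristic function $\bar f$ of $\Gamma\setminus D_{3R}$. Let $\sigma=\{j:R<|x_j-x_0|\le2R\}$. By Lemma~\ref{lem:mosco} and (P2),
\begin{equation}\label{eq:mass}
\mu(\sigma)\to\|(P_{D_{2R}}-P_{D_R})\bar f\|_V^2>0 .
\end{equation}

Let $j\in\sigma$. The first $j-1$ elements cover the open disc of radius $|x_j-x_0|-h$ about $x_0$. Rescale the ball $B(x_j,r)$ to the unit ball, and let $r\to0$ and $h/r\to0$. After a rotation, these discs tend to a half-plane whose boundary passes through the origin. We argue as in Lemma~\ref{lem:pointwise}, now using also Lemma~\ref{lem:blowup}(iii) and Lemma~\ref{lem:barrier}(ii) with $\vartheta=\pi$ and $\nu=(1-\varepsilon)/2$. This yields a constant $C(\varepsilon)$ and, for each $\theta\in(0,1/8)$, a number $\delta>0$ such that
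\[
[u_{j-1}]_{B(x_j,\theta r)}\le C(\varepsilon)\theta^{1-\varepsilon/2}[u_{j-1}]_{B(x_j,r)}\qquad\text{for }h/\delta\le r\le\delta .
\]
Fix $\theta$ with $C(\varepsilon)\le\theta^{-\varepsilon/2}$, and iterate from $r=\delta$ down to a radius $r\ge4h$ that is comparable to $h$. Lemma~\ref{lem:cacc}(ii) then gives $|(f,e_j)_V|\le Ch^{1-\varepsilon}$. With \eqref{eq:GS} and \eqref{eq:mass}, we conclude that
\[
N\|\bC\|_\infty\ge\sum_{j\in\sigma}|(f,e_j)_V|\ge\frac{\mu(\sigma)}{\max_{j\in\sigma}|(f,e_j)_V|}\ge ch^{\varepsilon-1}.
\]
Hence $\|\bC\|_\infty\ge ch^{1+\varepsilon}$, and the claim follows from \eqref{eq:entries}.
\end{proof}

\subsection{Limitations}

The exponent $\beta$ comes from a compactness argument. We know only that the best exponent lies in $(0,1/4]$. We report no numerical experiments, and the results do not say at which $N$ the decay becomes visible.

We have treated only surfaces in $\R^3$, quasiuniform meshes, and lowest-order elements. Condition (R3) is used to find corners, and we do not know whether it can be dropped.

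\begin{thebibliography}{FMP17}

\bibitem[AH96]{AH96} D.~R. Adams and L.~I. Hedberg, \emph{Function spaces and potential theory}, Springer, 1996.

\bibitem[AL87]{AL87} M.~Avellaneda and F.-H. Lin, \emph{Compactness methods in the theory of homogenization}, Comm. Pure Appl. Math. \textbf{40} (1987), 803--847.

\bibitem[Bat96]{Bat96} A.~Batakis, \emph{Harmonic measure of some Cantor type sets}, Ann. Acad. Sci. Fenn. Math. \textbf{21} (1996), 255--270.

\bibitem[Beb00]{Beb00} M.~Bebendorf, \emph{Approximation of boundary element matrices}, Numer. Math. \textbf{86} (2000), 565--589.

\bibitem[Beb05]{Beb05} M.~Bebendorf, \emph{Hierarchical LU decomposition-based preconditioners for BEM}, Computing \textbf{74} (2005), 225--247.

\bibitem[Beb07]{Beb07} M.~Bebendorf, \emph{Why finite element discretizations can be factored by triangular hierarchical matrices}, SIAM J. Numer. Anal. \textbf{45} (2007), 1472--1494.

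\bibitem[BH03]{BH03} M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\cH$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003), 1--28.

\bibitem[Bou87]{Bou87} J.~Bourgain, \emph{On the Hausdorff dimension of harmonic measure in higher dimension}, Invent. Math. \textbf{87} (1987), 477--483.

\bibitem[Cop47]{Cop47} E.~T. Copson, \emph{On the problem of the electrified disc}, Proc. Edinburgh Math. Soc. \textbf{8} (1947), 14--19.

\bibitem[DS20]{DS20} D.~De~Silva and O.~Savin, \emph{A short proof of boundary Harnack principle}, J. Differential Equations \textbf{269} (2020), 2419--2429. Statement numbers refer to arXiv:1909.00062.

\bibitem[FMP16]{FMP16} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of $\cH$-matrix approximants to the inverses of BEM matrices: the simple-layer operator}, Math. Comp. \textbf{85} (2016), 119--152. Statement numbers refer to arXiv:1311.5028.

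\bibitem[FMP17]{FMP17} M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{Existence of $\cH$-matrix approximants to the inverse of BEM matrices: the hyper-singular integral operator}, IMA J. Numer. Anal. \textbf{37} (2017), 1211--1244.

\bibitem[GKL09]{GKL09} L.~Grasedyck, R.~Kriemann, and S.~Le~Borne, \emph{Domain decomposition based $\cH$-LU preconditioning}, Numer. Math. \textbf{112} (2009), 565--600.

\bibitem[GR97]{GR97} L.~Greengard and V.~Rokhlin, \emph{A new version of the fast multipole method for the Laplace equation in three dimensions}, Acta Numer. \textbf{6} (1997), 229--269.

\bibitem[Hac99]{Hac99} W.~Hackbusch, \emph{A sparse matrix arithmetic based on $\cH$-matrices. Part I}, Computing \textbf{62} (1999), 89--108.

\bibitem[HN89]{HN89} W.~Hackbusch and Z.~P. Nowak, \emph{On the fast matrix multiplication in the boundary element method by panel clustering}, Numer. Math. \textbf{54} (1989), 463--491.

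\bibitem[HMP26]{HMP26} M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230.

\bibitem[HeN14]{HeN14} H.~Hedenmalm and P.~J. Nieminen, \emph{The Gaussian free field and Hadamard's variational formula}, Probab. Theory Related Fields \textbf{159} (2014), 61--73.

\bibitem[Kre55]{Kre55} M.~G. Krein, \emph{On a new method of solving linear integral equations of the first and second kinds}, Dokl. Akad. Nauk SSSR \textbf{100} (1955), 413--416.

\bibitem[Lan72]{Lan72} N.~S. Landkof, \emph{Foundations of modern potential theory}, Springer, 1972.

\bibitem[Lar85]{Lar85} D.~R. Larson, \emph{Nest algebras and similarity transformations}, Ann. of Math. \textbf{121} (1985), 409--427.

\bibitem[Ma23]{Ma23} C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, arXiv:2311.08761.

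\bibitem[SSO21]{SSO21} F.~Sch\"afer, T.~J. Sullivan, and H.~Owhadi, \emph{Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity}, Multiscale Model. Simul. \textbf{19} (2021), 688--730.

\bibitem[TT15]{TT15} A.~Townsend and L.~N. Trefethen, \emph{Continuous analogues of matrix factorizations}, Proc. R. Soc. A \textbf{471} (2015), 20140585.

\end{thebibliography}

\end{document}
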